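# SHARP LIMITS OF DESIGN-DEPENDENT BANDWIDTHS IN KERNEL REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Nadaraya–Watson estimate in the fixed design model $Y_i=g(x_i)+\zeta_i$ on $[0,1]$, with normal errors and design gaps of exact order $1/n$. The risk is the largest mean absolute error over a Hölder ball of order $\beta\in(1,2]$. The bandwidth may depend in any way on the point of estimation and on the design, but not on the responses. For symmetric unimodal kernels with a mild tail condition, we construct designs on which every bandwidth has risk at least $cn^{-\gamma}$, $\gamma=2\beta/(5\beta+1)$, on a set of measure at least $c$. For $\beta=2$ this exponent is $4/11$, against the minimax $2/5$. The bound is sharp for kernels that are smooth on a bounded support and not flat at its ends, such as the Epanechnikov kernel: one bandwidth rule has risk at most $tn^{-\gamma}$ outside a set of measure $Ct^{-\theta}$, for some $\theta>0$. For the normal kernel, in contrast, every rule has worst-case integrated risk at least $cn^{-1/3}/\log^2n$. Constant and nearest neighbor bandwidths have worst-case integrated risk at least $cn^{-1/3}$ with all these kernels.

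*AMS Subject Classifications:* Primary 62G08; Secondary 62G20, 42B25.

*Key words and phrases:* Kernel estimate; Nearest neighbor bandwidth; Irregular design; Lower bound; Symmetric derivative; Weak type inequality.

## 1. Introduction

Suppose that a function $g$ on $[0,1]$ is measured at nonrandom points $0=x_0<x_1<\dots<x_n\le1$, which may change with $n$. The data are

$$Y_i=g(x_i)+\zeta_i,\qquad i=1,\dots,n,$$

with independent $N(0,\sigma^2)$ errors, $\sigma>0$. The kernel estimate with bandwidth $h$ is

$$g_n(x;h)=\sum_{i=1}^nY_iw_i,\qquad w_i=\frac{K((x_i-x)/h)}{\sum_{j}K((x_j-x)/h)},\tag{1.1}$$

where $0/0=0$. Georgiev and Greblicki (1986) argued that $h$ should depend on $x$ and on the design. They took for $h$ the distance from $x$ to its $k$-th nearest design point, proved consistency when the gaps are of exact order $1/n$, and observed a gain in integrated absolute error in a simulation with the Epanechnikov kernel. We ask how much any choice of this kind can gain. A *bandwidth rule* is a positive Borel function $h(x)$ that may depend on the design, but not on $g$ or the $Y_i$.

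For a smooth design density $f$, the bias of (1.1) contains a term proportional to $h^2g'f'/f$; see Chu and Marron (1991) and Fan (1992). Bandwidths proportional to a power of $f$ appear in Silverman (1984) and Jennen-Steinmetz and Gasser (1988). For fixed smooth $f$ and $g$, these effects change only constants. The design bias can be removed by altering the estimate, as in local linear fitting or the recentring of Mammen and Marron (1997). Cancelling a bias by the choice of bandwidth is an idea from density estimation, see Hazelton (1998) and Sain and Scott (2002), where the bandwidth depends on the unknown function. We know of no published result giving the best rate of (1.1) over all bandwidth rules when only the gaps of the design are controlled.

For smoothness $\beta\in(1,2]$ the minimax exponent is $\beta/(2\beta+1)$. Section 3 shows that constant and nearest neighbor bandwidths guarantee only $1/3$. Section 4 shows that no rule guarantees more than

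$$\gamma=\frac{2\beta}{5\beta+1},$$

and that with the normal kernel no rule guarantees more than $1/3$. Section 5 shows that with kernels like that of Epanechnikov the exponent $\gamma$ is attained outside a set of arbitrarily small measure. This rests on an inequality for arbitrary measures, proved in Section 2. For these kernels we do not determine the exponent of the integrated risk. We show that it lies in $(1/3,\gamma]$ and can be arbitrarily close to $1/3$.

Throughout, $K$ is a bounded even probability density such that

$$K\text{ is nonincreasing on }[0,\infty),\qquad v^4K(v)\text{ is nonincreasing on some }[v_1,\infty).\tag{1.2}$$

We say that $K$ has a *sharp edge* if it vanishes outside $[-1,1]$, its restriction to $[-1,1]$ is infinitely differentiable, and some derivative of that restriction, possibly of order zero, is nonzero at $1$. Examples are the kernels proportional to $(1-v^2)^m$ on $[-1,1]$, $m=0,1,2,\dots$, and truncated normal kernels.

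Let $\Delta_n$ be the largest of the gaps $x_i-x_{i-1}$ and $1-x_n$. A design is *regular* if $\Delta_n\le2/n$ and all $x_i-x_{i-1}\ge1/(2n)$. Let $\mathcal G$ be the class of $g$ with $|g|\le1$, $|g'|\le1$ and $|g'(x)-g'(y)|\le|x-y|^{\beta-1}$, and put

$$R_n(x,h)=\sup_{g\in\mathcal G}E|g_n(x;h)-g(x)|.$$

We write $|A|$ for Lebesgue measure. Unless stated otherwise, the positive constants $c,C$ depend only on $K,\beta,\sigma$.

## 2. General results

Define

$$B_n(x,h)=\Big|\sum w_i(x_i-x)\Big|+\sum w_i|x_i-x|^\beta+\Big(\sum w_i^2\Big)^{1/2},$$

with $B_n=1$ if all weights vanish. Always $B_n\ge n^{-1/2}$.

**Lemma 1** *For every design, $cB_n\le R_n\le CB_n$.*

**Proof.** If all weights vanish, $R_n=1$. Otherwise Taylor's formula gives the upper bound. The mean absolute error is at least the absolute bias and at least $\sigma(2\sum w_i^2/\pi)^{1/2}$. The functions $g(y)=y$ and $g(y)=|y-x|^\beta/4$ now give the lower bound. □

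**Remark 1** The bias for $g(y)=y^2/2$ is $x\sum w_i(x_i-x)+\frac12\sum w_i(x_i-x)^2$. So for $\beta=2$ and $x\in[1/4,3/4]$, the mean absolute errors at $y$ and $y^2/2$ add up to at least $cB_n$. All our lower bounds are proved on that interval. For $\beta=2$, each rule therefore obeys them, up to constants, at one of these two fixed functions.

The first term of $B_n$ is governed by

$$M(x,h)=\int\psi\Big(\frac{y-x}h\Big)\nu(dy),\qquad\psi(v)=vK(v),$$

where $\nu$ is the empirical measure of the design. The next theorem, valid for any $\nu$, bounds the set on which $M$ stays away from zero over a range of bandwidths.

**Theorem 1** *Let $K$ have a sharp edge. There are $\theta\in(0,1)$ and $C$, depending only on $K$, with the following property. Let $\nu$ be a probability measure on $[0,1]$, let $0<2h_0\le T\le1$ and $\eta>0$. If $A\subset[0,1]$ is a Borel set and $M(x,h)\ge\eta$ for all $x\in A$ and $h\in[h_0,T]$, then*

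$$|A|\le C\Big(\frac{h_0^2}{\eta T}\Big)^\theta.\tag{2.1}$$

This is a quantitative relative of the theorem of Khintchine (1927) that a one-sided bound on the symmetric difference quotients of a measurable function forces differentiability almost everywhere on the set where it holds. The use of reflections about points of $A$ comes from that subject; see also Stein and Zygmund (1964). The stopping argument is in the spirit of Burkholder and Gundy (1970).

We first fix notation, for any finite measure $\nu$ with compact support. Let $m\ge0$ be the order of the first nonzero derivative of $K$ at $1$. Put $d=m+4$, $b=2^d$, $I(x,r)=[x-r,x+r]$, and

$$V(y)=\int\frac{(y-z)_+^{m+1}}{(m+1)!}\,\nu(dz),\qquad N(x,r)=r^{-d}\inf_P\int_{I(x,r)}|V-P|,$$

where $P$ ranges over polynomials of degree at most $m+2$. As a distribution $V^{(m+3)}=\nu'$, so $N$ measures the local slope of $\nu$.

For smooth $\chi$ supported in $[-1,1]$, put $\chi_r(y)=\chi(y/r)/r$ and

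$$D_\chi(x,r)=-\int\chi_r'(y-x)\,\nu(dy).$$

Then

$$N(x',r')\le(r/r')^dN(x,r)\quad\text{if }I(x',r')\subset I(x,r),\tag{2.2}$$

$$|D_\chi(x,r)|\le C_\chi N(x,r),\qquad N(x,r)\le Cr^{-2}\nu(I(x,r)).\tag{2.3}$$

The first part of (2.3) follows by integration by parts. For the second, note that mass outside $I(x,r)$ contributes a polynomial to $V$ on that interval.

Let $\Psi(v)=\int_v^\infty\psi$, an even nonnegative function supported in $[-1,1]$. For $0\le u\in C_c^\infty(0,1)$, $u\not\equiv0$, put $\chi^u(y)=\int\Psi(y/h)u(h)\,dh/h$. This function is smooth near zero because $\Psi$ is, and smooth elsewhere by the substitution $v=|y|/h$. It is nonnegative and supported in $[-1,1]$, and

$$D_{\chi^u}(x,r)=\int(rh)^{-2}M(x,rh)\,u(h)\,dh.\tag{2.4}$$

Finally, let $W_1,W_2,\dots$ be independent and uniform on $[-1,1]$. Put $r_j=2^{-j}$, $Z_j=\sum_{i=1}^jr_iW_i$ and $Z=\lim Z_j$. The density $\phi$ of $Z$ is smooth, supported in $[-1,1]$ and positive on $(-1,1)$; see Fabius (1966). The variable $Z-Z_j$ is independent of $W_1,\dots,W_j$ and has density $\phi_{r_j}$.

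Each of $Z,Z_1,Z_2,\dots$ is $W_1/2$ plus an independent symmetric variable bounded by $1/2$. Its density is therefore at least $1/2$ on $[-1/2,1/2]$. Conditioning on $Z-Z_j$ gives, for Borel $F\subset[-1/4,1/4]$ and $j\ge1$,

$$P\{Z\in F,\ |Z-Z_j|\le r_j/4\}\ge|F|/8.\tag{2.5}$$

The local density of a Borel set $A$ is measured by $e(x,r)=\int_A\phi_r(y-x)\,dy$. The following lemma is proved in the Appendix.

**Lemma 2** *Let $K$ have a sharp edge. For each $\delta>0$ there is $\varepsilon\in(0,1/6)$ such that, whenever $\nu$, $A$ and $p>0$ satisfy*

*(a) $M(x,h)\ge0$ for $x\in A$ and $\varepsilon\le h\le2$,*

*(b) $e(x,r)\le(1+\varepsilon)r^{-\varepsilon}p$ for $|x|\le1$ and $0<r\le1/2$,*

*(c) $e(0,1)\ge(1-\varepsilon)p$,*

*we have $N(0,1/2)\le2bD_\phi(0,1)+\delta N(0,3)$.*

A dilation of the line multiplies $N$ and $D_\phi$ by the same factor, so the lemma applies at every location and scale.

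**Proof of Theorem 1.** Assume $|A|>0$. Use (2.4) with $r=2h_0$ and $u$ supported in $(1/2,1)$, and then (2.3) and (2.2). With $\lambda=c\eta/h_0^2$ this gives

$$N(x,3r)\ge\lambda(h_0/r)^d\quad\text{if }r\ge h_0\text{ and }I(x,r)\text{ meets }A.\tag{2.6}$$

*Constants.* Put $a=1/(4b^2)$ and $\delta=a/(32b)$, and take $\varepsilon$ from Lemma 2. Let $C_0$ be such that $|D_\phi(x,r)|\le C_0N(x,3r)$. Choose

$$\Lambda>\max(12^d,\,32C_0/a),\qquad L>b\Lambda(2/\varepsilon)^d.$$

Then choose $\theta>0$ so small that, with $\rho=(2b^2\Lambda)^\theta$,

$$d\theta\le\varepsilon,\qquad\rho\le1+\varepsilon,\qquad(a+C_0b^2)(\rho-1)/\varepsilon\le a/64.\tag{2.7}$$

Let $\Gamma$ be the supremum of $e(x,r)N(x,3r)^{-\theta}$ over all $x$ and $r\in[h_0,T/2]$ with $e(x,r)>0$. It is finite by (2.6). We claim that

$$\Gamma\le2(L/\lambda)^\theta.\tag{2.8}$$

This implies (2.1), since Jensen's inequality and (2.3) give

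$$|A|=\int_{-1}^2e(x,T/2)\,dx\le\Gamma\int_{-1}^2N(x,3T/2)^\theta dx\le C\,\Gamma\,T^{-\theta}.$$

*A nearly extremal interval.* Suppose that (2.8) fails. Choose $(x,r)$ at which the supremum is attained within a factor $2^\theta$. Translate, dilate, and multiply $\nu$ by a constant, so that $(x,r)=(0,1)$ and $N(0,3)=1$. Rescale $h_0,T,\lambda$ accordingly. This preserves (2.6), the sign of $M$ and the product $\Gamma\lambda^\theta$.

With $p=e(0,1)\le1$ we have $2(L/\lambda)^\theta<\Gamma\le2^\theta p$. Hence $\lambda>L$, and (2.6) gives $h_0<L^{-1/d}<\varepsilon$. Also $T\ge2$, and

$$e(x,r)\le p\,\big[2N(x,3\max(r,h_0))\big]^\theta\qquad\text{for all }x\text{ and }0<r\le1.\tag{2.9}$$

For $r\ge h_0$ this follows from the definition of $\Gamma$. For $r<h_0$ and $e(x,r)>0$, use $e\le1\le\Gamma\lambda^\theta$ and (2.6).

*Stopping.* Put

$$X_j=D_\phi(Z_j,r_j),\qquad p_j=e(Z_j,r_j),\qquad N_j=N(Z_j,3r_j).$$

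The conditional density of $Z$ given $W_1,\dots,W_j$ is $\phi_{r_j}(\cdot-Z_j)$, so $X_j$ and $p_j$ are martingales. By (2.2), $N_{j+1}\le bN_j$. Let $\tau$ be the first $j\ge0$ at which

$$X_j\ge a\Lambda,\quad\text{or}\quad N_j>b\Lambda,\quad\text{or}\quad p_j<(1-\varepsilon)p.$$

At the largest $j$ with $\varepsilon r_j\ge h_0$, either $p_j=0$ or, by (2.6), $N_j\ge L(\varepsilon/2)^d>b\Lambda$. Thus $\tau$ is bounded, and for $j\le\tau$ we have $\varepsilon r_j\ge h_0$ and $N_j\le b^2\Lambda$.

For such $j$, (2.9) and (2.2) give $p_j\le\rho p$ and

$$e(x,r)\le\rho p\,(r_j/r)^{d\theta}\qquad\text{for }x\in I(Z_j,r_j),\ r\le r_j/2.$$

Lemma 2 therefore yields

$$2bX_j\ge N(Z_j,r_j/2)-\delta b^2\Lambda\qquad\text{if }j\le\tau\text{ and }p_j\ge(1-\varepsilon)p.\tag{2.10}$$

Let $\Omega_0=\{p_\tau<(1-\varepsilon)p\}$. From $Ep_\tau=p$ and $p_\tau\le\rho p$ we get $P(\Omega_0)\le(\rho-1)/\varepsilon$. On $\Omega_0$ we have $X_\tau\ge-C_0b^2\Lambda$. Off $\Omega_0$, (2.10) gives $X_\tau\ge-a\Lambda/64$.

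*The stopped martingale is often large.* For $|x|\le1/4$, let $j(x)$ be the first $j\ge0$ with $N(x,r_j/4)>\Lambda$, or $\infty$ if there is none. Since $\Lambda>12^d$, we have $j(x)\ge1$. Let $\Omega_1$ be the event that $|Z|\le1/4$ and either $j(Z)=\infty$ or $|Z-Z_{j(Z)}|\le r_{j(Z)}/4$. Applying (2.5) to the level sets of $j(\cdot)$ gives $P(\Omega_1)\ge1/16$.

On $\Omega_1$ we have $N_j\le b\Lambda$ for all $j\le j(Z)$. For $j\le3$ this follows from $N_j\le8^d$, and for $j\ge4$ from $I(Z_j,3r_j)\subset I(Z,r_{j-4}/4)$.

Now work on $\Omega_1\setminus\Omega_0$. If $\tau<j(Z)$, the only possible reason for stopping is $X_\tau\ge a\Lambda$. If $j=j(Z)\le\tau$, then $I(Z,r_j/4)\subset I(Z_j,r_j/2)$, so $N(Z_j,r_j/2)>\Lambda/b$. By (2.10), $X_j\ge a\Lambda$, and hence $\tau=j$. In both cases $X_\tau\ge a\Lambda$.

Collecting these bounds and using (2.7),

$$C_0\ge X_0=EX_\tau\ge\Lambda\Big[\frac a{16}-\frac a{64}-(a+C_0b^2)P(\Omega_0)\Big]\ge\frac{a\Lambda}{32}.$$

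This contradicts the choice of $\Lambda$ and proves (2.8). □

## 3. Constant and nearest neighbor bandwidths

Our examples are generated by functions $f$ on $[0,1]$ with $|f-1|\le1/3$, through the equations $\int_0^{x_i}f=(i/n)\int_0^1f$. Such designs are regular. Put

$$M_f(x,h)=\int_0^1\psi\Big(\frac{y-x}h\Big)f(y)\,dy.$$

**Lemma 3** *For these designs, all large $n$, $x\in[1/4,3/4]$ and $h>0$,*

$$R_n(x,h)\ge c\big\{(1+nh)^{-1/2}+\min(h,1)^\beta+|M_f(x,h)|\big\}.\tag{3.1}$$

**Proof.** By Lemma 1 it suffices to bound $B_n$. Take $v_0\in(0,1]$ with $K(v_0)>0$ and a large constant $C_1$. Put $h'=\min(h,1)$.

Let $nh\ge C_1$. Monotonicity of $K$ gives $\sum K((x_i-x)/h)\le Cnh'$. At least $cnh'$ points lie at distance between $v_0h'/8$ and $v_0h'/4$ from $x$, and each has weight at least $c/(nh')$. This gives the first two terms. Moreover,

$$\Big|\sum w_i(x_i-x)\Big|=\frac{nh|M(x,h)|}{\sum K((x_i-x)/h)}\ge c|M(x,h)|.$$

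The total variation of $\psi$ is at most $2$, so $M$ differs from $M_f/\int_0^1f$ by at most $2/n\le2B_n$. This gives the third term.

Let $nh<C_1$. The right side of (3.1) is then bounded, so it suffices to show $B_n\ge c$. We may assume that the weights are not all zero. Let $s_0\le2/n$ be the distance to the nearest design point and $s_1=\max(2/n,v_1h)\le C/n$. By (1.2),

$$K(s/h)\le K(s_0/h)\min\{1,(s_1/s)^4\}\qquad\text{for }s\ge s_0.$$

Summing over the design shows that the nearest point has weight at least $c$. □

Let $S(\xi)=\int\psi(v)\sin(\xi v)\,dv=-\hat K'(\xi)$, where $\hat K$ is the characteristic function of $K$. Since $S'(0)=\int v^2K(v)\,dv\in(0,\infty)$, there is $\xi_0>0$ with $S(\xi)\ge c\xi$ on $[0,\xi_0]$. We shall use $\int\psi=0$ and

$$\int_{\mathbb R}\psi\Big(\frac{y-x}h\Big)\sin(\omega y)\,dy=h\cos(\omega x)S(\omega h),\qquad\int_{|y-x|>s}\Big|\psi\Big(\frac{y-x}h\Big)\Big|dy\le\frac{Ch^2}s.\tag{3.2}$$

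**Theorem 2** *Let $K$ satisfy (1.2). For all large $n$ there is a regular design on which*

$$\int_0^1R_n(x,h(x))\,dx\ge cn^{-1/3}$$

*for every constant bandwidth and every $k$-th nearest neighbor bandwidth, $1\le k\le n$.*

The order is exact, since $h=n^{-1/3}$ gives $B_n\le Cn^{-1/3}$ on every regular design.

**Proof of Theorem 2.** Put $\eta=n^{-1/3}$. Let $J$ be the largest integer with $4^J\eta\le\kappa$, where $\kappa$ is a small constant. For $1\le j\le J$ take disjoint intervals $I_j\subset[1/4,3/4]$ of length $2^{-j-1}$, and put $\omega_j=\xi_0/(2^j\eta)$. Let $f(y)=1+\frac13\sin(\omega_jy)$ on $I_j$, and $f=1$ elsewhere.

Put $\bar h=h$ for a constant bandwidth and $\bar h=2k/n$ for a nearest neighbor bandwidth. Regularity gives $h(x)\le\bar h$ and, unless $k=1$, $h(x)\ge\bar h/16$. If $\bar h\le\eta$, the first term of (3.1) suffices. If $\bar h>2^J\eta$, the second does.

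Otherwise $2^{j-1}\eta<\bar h\le2^j\eta$ for some $1\le j\le J$. The number $\omega_j2^{-j}\ge\xi_0/\kappa$ is large. So the points $x$ in the middle half of $I_j$ with $|\cos\omega_jx|\ge1/2$ form a set of measure at least $c2^{-j}$, and on it (3.2) gives

$$|M_f(x,h(x))|\ge h(x)^2(c\omega_j-C2^j)\ge c2^j\eta.$$

Integrating (3.1) over this set completes the proof. □

## 4. Arbitrary bandwidths

In the next two theorems the design defeats all bandwidths at the same points $x$.

**Theorem 3** *Let $K$ satisfy (1.2). For all large $n$ there are a regular design and a set $G\subset[1/4,3/4]$ with $|G|\ge c$ such that*

$$\inf_{h>0}R_n(x,h)\ge cn^{-2\beta/(5\beta+1)},\qquad\text{all }x\in G.$$

**Theorem 4** *Let, in addition, $\hat K$ be nonincreasing on $[0,\infty)$. For each $\gamma'>1/3$ there is $c(\gamma')>0$ such that, for all large $n$, some regular design has $\inf_hR_n(x,h)\ge n^{-\gamma'}$ on a set of measure at least $c(\gamma')$. Moreover, for all large $n$ there is a regular design on which every bandwidth rule satisfies*

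$$\int_0^1R_n(x,h(x))\,dx\ge\frac{cn^{-1/3}}{\log^2n}.$$

**Remark 2** Theorem 4 covers the normal and Laplace kernels. It also covers $K(v)=\frac32(1-|v|)_+^2$, for which $S(\xi)=6\xi^{-4}(2\xi+\xi\cos\xi-3\sin\xi)\ge0$ when $\xi>0$. Bounded support alone is therefore not enough for Theorem 5 below.

**Proof of Theorems 3 and 4.** Put $\alpha=1-1/\beta$. Let $J\ge1$ satisfy

$$n^{\alpha2^{-J}/3}\ge60,\tag{4.1}$$

and assume that either $J=1$ or $S\ge0$ on $[0,\infty)$. Define

$$\eta=n^{-1/(3-\alpha2^{-J})},\qquad\ell_j=\eta^{1-\alpha2^{1-j}},\qquad\omega_j=\xi_0/\ell_j.$$

Then, for $1\le j\le J$,

$$\ell_1^\beta=\eta,\qquad\ell_{j+1}^2=\eta\ell_j,\qquad n\ell_{J+1}=\eta^{-2},\qquad\omega_{j+1}\ge60\omega_j.$$

Take

$$f(y)=1+\frac1{3J}\sum_{j=1}^J\sin(\omega_jy),\qquad G=\{x\in[\tfrac14,\tfrac34]:\cos\omega_jx\ge\tfrac12\text{ for all }j\le J\}.\tag{4.2}$$

Each component of $\{\cos\omega_jx\ge1/2\}$ contains at least $\omega_{j+1}/(3\omega_j)-2$ whole components of the next such set. These fill at least the fraction $1/3-2/60=0.3$ of it. As $\omega_1\ge\xi_0n^{1/6}$, it follows that $|G|\ge c(0.3)^J$ for large $n$.

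Let $x\in G$. If $h\le\ell_{J+1}$ or $h\ge\ell_1$, (3.1) gives $R_n\ge c\eta$. Let $\ell_{j+1}\le h\le\ell_j$. In the first formula of (3.2) every sine in (4.2) contributes a nonnegative amount. Keeping only the $j$-th,

$$M_f(x,h)\ge\frac cJh^2\omega_j-Ch^2\ge\frac{c\,\ell_{j+1}^2}{J\ell_j}=\frac{c\eta}J.$$

Here we used $\omega_j\ge\xi_0n^{1/6}$ and $2^J\le\log n$, which follows from (4.1). Thus, with $c$ independent of $J$,

$$\inf_hR_n(x,h)\ge c\eta/J,\qquad\text{all }x\in G.$$

The choice $J=1$ gives $\eta=n^{-\gamma}$ and proves Theorem 3. A fixed $J$ with $1/(3-\alpha2^{-J})<\gamma'$ gives the first part of Theorem 4. For the second part take the largest $J$ allowed by (4.1). Then $\eta\ge n^{-1/3}/3600$, and $(0.3)^J/J\ge c4^{-J}\ge c/\log^2n$. □

## 5. Kernels with a sharp edge

Let $B_n^*(x)$ be the infimum of $B_n(x,h)$ over rational $h>0$. Let $h^*(x)$ be the first rational, in a fixed enumeration, with $B_n(x,h)\le2B_n^*(x)$. This rule uses only $K$, $\beta$ and the design. In Theorem 5 and its corollary, $C$ may also depend on $\Delta$.

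**Theorem 5** *Let $K$ have a sharp edge, and let $\theta$ be as in Theorem 1. For all large $n$, every design with $\Delta_n\le\Delta/n$ and every $t\ge1$,*

$$\big|\{x\in[0,1]:R_n(x,h^*(x))>t\,n^{-2\beta/(5\beta+1)}\}\big|\le Ct^{-\theta}.\tag{5.1}$$

*Moreover, $R_n(x,h^*(x))\le Cn^{-1/3}$ for all $x\in[0,1]$.*

By Theorem 3 the exponent of $n$ in (5.1) cannot be improved. No lower bound on the gaps is assumed, and the proof uses only that the errors are independent and centered, with variance at most $\sigma^2$.

**Proof of Theorem 5.** For $x\in[0,1]$ and $n^{-1/3}\le h\le1$, the gap condition gives $\sum K((x_i-x)/h)\ge cnh$. Hence

$$B_n^*(x)\le B_n(x,h)\le C\big\{\min(|M(x,h)|,h)+h^\beta+(nh)^{-1/2}\big\}.\tag{5.2}$$

The first inequality extends to irrational $h$ by right continuity. Taking $h=n^{-1/3}$ and using Lemma 1 proves the last assertion.

Put $\eta=n^{-\gamma}$, $T=\eta^{1/\beta}$ and $h_0=1/(n\eta^2)$. Then $h_0^2=\eta T$, $h_0\ge n^{-1/3}$ and $T/h_0\to\infty$. If $B_n^*(x)>C't\eta$ with $C'$ large enough, (5.2) forces $|M(x,h)|>t\eta$ for all $h\in[h_0,T]$.

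The function $M(x,\cdot)$ is continuous apart from finitely many jumps of size at most $2K(1)/n<\eta$, because at most two design points lie at a given distance from $x$. It therefore has constant sign on $[h_0,T]$. Apply Theorem 1 to $\nu$ and to its reflection about $1/2$. This gives

$$|\{B_n^*>C't\eta\}|\le C\Big(\frac{h_0^2}{t\eta T}\Big)^\theta=Ct^{-\theta},$$

and Lemma 1 yields (5.1). □

Integrating (5.1), up to the level $Cn^{-1/3}$ in the second case, gives the following.

**Corollary 1** *Under the conditions of Theorem 5, for $0<q<\theta$,*

$$\Big(\int_0^1R_n(x,h^*(x))^qdx\Big)^{1/q}\le C_qn^{-\gamma},\qquad\int_0^1R_n(x,h^*(x))\,dx\le Cn^{-1/3-\theta(\gamma-1/3)}.$$

The first order is exact by Theorem 3. The second improves by a power of $n$ on the bandwidths of Theorem 2, but our proof gives no numerical value of $\theta$. The last theorem shows that this power must depend on the kernel. In particular, the first bound does not extend to $q=1$ for all kernels with a sharp edge.

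**Theorem 6** *Let $\gamma'>1/3$, and let $K$ be proportional to $(1-v^2)_+^m$ with $m\ge m_0(\gamma')$. For all large $n$ there is a regular design on which every bandwidth rule satisfies $\int_0^1R_n(x,h(x))\,dx\ge n^{-\gamma'}$.*

**Proof.** Rescaling the kernel does not change the family (1.1), so take it proportional to $(1-v^2/(2m))_+^m$. The corresponding functions $S_m$ converge uniformly to $\xi e^{-\xi^2/2}$. They also satisfy $|S_m(\xi)|\le C\min(\xi,1/\xi)$ for $\xi>0$, uniformly in $m$.

Fix $H\ge60$. For large $m$ it follows that $S_m\ge1/(2H)$ on $[1/H,1]$, and that the negative part obeys

$$\sup_{\xi>0}\sum_{i\in\mathbb Z}S_m^-(H^i\xi)\le\frac1{8H}.$$

Use (4.2) with $\omega_j=H^{j-1}n^{1/6}$ and $J=\lceil\log n/(6\log H)\rceil$. For $n^{-1/3}\le h\le n^{-1/6}$, some $\omega_jh$ lies in $[1/H,1]$. For large $n$ and $x\in G$ the kernel window lies in $[0,1]$, so (3.2) gives $M_f(x,h)\ge h/(24HJ)$. For other $h$, the first two terms of (3.1) give $R_n\ge cn^{-1/3}$.

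As before, $|G|\ge c(0.3)^J\ge cn^{-1/(4\log H)}$. It remains to choose $H$ with $1/3+1/(4\log H)<\gamma'$. □

## Appendix

**Proof of Lemma 2.** If $N(0,3)=0$, both sides of the asserted inequality vanish. Suppose that the lemma fails for some $\delta$. Then there are $\nu_k,A_k,p_k$ satisfying (a)–(c) with $\varepsilon_k\to0$, normalized so that $N_k(0,3)=1$, for which

$$N_k(0,1/2)>2bD_{\phi,k}(0,1)+\delta.\tag{A.1}$$

Here the subscript $k$ marks quantities formed from $\nu_k$ and $A_k$. Subtract from $V_k$ a polynomial of degree at most $m+2$ so that $\int_{-3}^3|V_k|\le C$. Along a subsequence, $V_k$ converges weakly to a signed measure $V$ on $[-3,3]$. Let $\mu$ be the distribution $V^{(m+3)}$ on $(-3,3)$.

*Step 1: the sets $A_k$ become equidistributed.* Let $\pi_k$ be Lebesgue measure on $A_k\cap[-1,1]$ divided by $p_k$. Since $\phi\ge1/2$ on $[-1/2,1/2]$, condition (b) gives

$$\pi_k(I)\le4|I|^{5/6}\tag{A.2}$$

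for intervals $I$ centered in $[-1,1]$ with $|I|\le1/2$. In particular the total masses are bounded.

By (b), any weak limit $\pi$ has $\pi*\phi_r\le1$ on $[-1,1]$ for all $r\le1/2$. So $\pi$ is dominated by Lebesgue measure on $(-1,1)$. By (c), $\int\phi\,d\pi\ge1$. As $\phi>0$ on $(-1,1)$, the two measures agree there. Hence $\pi_k(I)\to|I|$ for every compact interval $I\subset(-1,1)$.

*Step 2: the limit is positive.* Fix $u$ as in (2.4) and $r\le2$. The functions $D_{\chi^u,k}(\cdot,r)$ are uniformly Lipschitz on $[-1,1]$, and their values at $x$ converge to $\langle\mu,\chi_r^u(\cdot-x)\rangle$. For large $k$ they are nonnegative on $A_k$, by (a) and (2.4). By Step 1 the limit is nonnegative on all of $(-1,1)$. Letting $r\to0$ shows that $\mu$ is a nonnegative measure on $(-1,1)$.

All derivatives of $\phi$ vanish at $\pm1$. So $\phi$ is a limit in $C^{m+3}$ of nonnegative test functions supported in $(-1,1)$ and equal to $\phi$ on $[-1/2,1/2]$. Therefore

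$$\lim_kD_{\phi,k}(0,1)=\langle\mu,\phi\rangle\ge\tfrac12\mu([-\tfrac12,\tfrac12]).$$

On $(-1/2,1/2)$, $V$ is a polynomial of degree at most $m+2$ plus $\int_{(-1/2,y]}(y-z)^{m+2}\mu(dz)/(m+2)!$. Consequently

$$2^d\inf_P\int_{-1/2}^{1/2}|V-P|\le2b\lim_kD_{\phi,k}(0,1).$$

This contradicts (A.1) once we show that $\{V_k\}$ is relatively compact in $L^1[-1/2,1/2]$. The remaining steps do so.

*Step 3: two reflections give a translation.* Let $k$ be large, $U=V_k'$ and $F_k=A_k\cap[-0.9,-0.8]$. Apply (2.4) with $r=2$ and $u=1$ on $[0.05,0.9]$. By (a), (2.2) and (2.3),

$$\int_{0.1}^{1.8}|M_k(x,h)|\,dh\le C,\qquad x\in F_k.$$

The measures $U^{(m+1)}$ and $\nu_k$ differ by a multiple of Lebesgue measure, and $\int\psi=0$. Integrating by parts $m+1$ times, we get for almost every $h$

$$(-h)^mM_k(x,h)=\psi^{(m)}(1)\big[U(x+h)+(-1)^mU(x-h)\big]-\int_{-1}^1\psi^{(m+1)}(v)U(x+hv)\,dv.$$

One more integration by parts expresses the last integral through $V_k(x\pm h)$ and an integral of $V_k$. Its norm in $L^1([0.1,1.8],dh)$ is therefore bounded. Since $\psi^{(m)}(1)=K^{(m)}(1)\ne0$,

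$$\int_{0.1}^{1.8}|U(x+h)+(-1)^mU(x-h)|\,dh\le C,\qquad x\in F_k.$$

Call $t$ *admissible* if $t=2(x'-x)$ for some $x<x'$ in $F_k$. Use the last bound at $x$ with $h=y-x$, and at $x'$ with $h=y+t-x'$. In both cases the reflected point is $2x-y$. Subtracting,

$$\int_{-0.6}^{0.6}|U(y+t)-U(y)|\,dy\le C\qquad\text{for admissible }t.\tag{A.3}$$

There is $t_0\in(0,0.1)$, independent of $k$, such that $[t^{3/2},t/2]$ contains an admissible number for every $t\le t_0$. Indeed, $\pi_k(F_k)\ge0.09$ by Step 1, so some subinterval of $[-0.9,-0.8]$ of length at most $t/4$ has mass at least $0.09t$. By (A.2), an interval of length $t^{3/2}$ has mass at most $4t^{5/4}<0.09t$. The subinterval thus contains two points of $F_k$ more than $t^{3/2}/2$ apart.

*Step 4: compactness.* Let $Q_t$ denote averaging over centered intervals of length $t$, and $\|\cdot\|$ the norm of $L^1[-1/2,1/2]$. For admissible $t\le0.1$, (A.3) shows that $(Q_tV_k)''$ has norm at most $C/t$ in $L^1[-0.55,0.55]$. Taylor's formula then gives

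$$\|(1-Q_s)Q_tV_k\|\le Cs^2/t,\qquad s\le0.1.$$

The operators commute, so $Q_s-Q_t=(1-Q_t)Q_s-(1-Q_s)Q_t$. For admissible $s,t$ with $t^{3/2}\le s\le t/2$ we obtain

$$\|Q_sV_k-Q_tV_k\|\le C(t^2/s+s^2/t)\le Ct^{1/2}.$$

Given $t\le t_0$, choose admissible $t_1\in[t^{3/2},t/2]$ and $t_{i+1}\in[t_i^{3/2},t_i/2]$. Since $Q_{t_i}V_k\to V_k$ in norm, summation gives $\|V_k-Q_{t_1}V_k\|\le Ct^{1/2}$.

The functions $Q_{t_1}V_k$ and their derivatives have norm at most $Ct^{-3/2}$, uniformly in $k$. For fixed $t$ they therefore form a relatively compact set. As $t$ is arbitrary, $\{V_k\}$ is totally bounded, and the lemma follows. □

## References

Burkholder, D.L. and R.F. Gundy (1970). Extrapolation and interpolation of quasi-linear operators on martingales. *Acta Math.* 124, 249–304.

Chu, C.K. and J.S. Marron (1991). Choosing a kernel regression estimator. *Statist. Sci.* 6, 404–436.

Fabius, J. (1966). A probabilistic example of a nowhere analytic $C^\infty$-function. *Z. Wahrsch. Verw. Gebiete* 5, 173–174.

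Fan, J. (1992). Design-adaptive nonparametric regression. *J. Amer. Statist. Assoc.* 87, 998–1004.

Georgiev, A.A. and W. Greblicki (1986). Nonparametric function recovering from noisy observations. *J. Statist. Plann. Inference* 13, 1–14.

Hazelton, M.L. (1998). Bias annihilating bandwidths for kernel density estimation at a point. *Statist. Probab. Lett.* 38, 305–309.

Jennen-Steinmetz, C. and T. Gasser (1988). A unifying approach to nonparametric regression estimation. *J. Amer. Statist. Assoc.* 83, 1084–1089.

Khintchine, A. (1927). Recherches sur la structure des fonctions mesurables. *Fund. Math.* 9, 212–279.

Mammen, E. and J.S. Marron (1997). Mass recentred kernel smoothers. *Biometrika* 84, 765–777.

Sain, S.R. and D.W. Scott (2002). Zero-bias locally adaptive density estimators. *Scand. J. Statist.* 29, 441–460.

Silverman, B.W. (1984). Spline smoothing: the equivalent variable kernel method. *Ann. Statist.* 12, 898–916.

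Stein, E.M. and A. Zygmund (1964). On the differentiability of functions. *Studia Math.* 23, 247–283.
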